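# Beating 1 − 1/e in Frequency-Capped Ad Serving for Large Campaigns with a Common Audience

Claude

*Autonomous unpublished manuscript*

A display advertising publisher must serve each user visit at once, without knowing which users will return. Its campaigns differ in price, in demand, and in how often they may be shown to one user. When the campaigns share an audience, the best known worst-case revenue guarantee is $1-1/e\approx 0.632$, and Buchbinder, Feldman, Ghosh, and Naor left open whether it can be improved. We show that it can for large campaigns. If every campaign demands at least 250 impressions, a deterministic policy earns at least $2/3$ of the hindsight optimum, for all prices, frequency caps, and visit sequences. The publisher may also sell visits in a spot market, at a price that differs across users but is fixed for each user. The policy divides each campaign into priority tiers and breaks ties by the reach that a frequency cap implies. No policy, even a randomized one, can guarantee more than $4/5$. The ratio $2/3$ also holds for equally large uncapped campaigns that have either flight dates or hierarchical targeting.

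*Key words*: display advertising, ad serving, frequency capping, online matching, competitive analysis

## 1. Introduction

Advertisers want their impressions spread over many people, and they commonly enforce this with a frequency cap. Under a cap, the usable supply depends on how the visits are divided among users. A million visits by different users can fill a campaign that a million visits by a few regulars cannot. An accurate forecast of total traffic therefore leaves part of the supply risk unresolved.

### 1.1. The Current Practice

Shen et al. (2021) describe a two-stage approach that integrates the upfront and spot markets. A planning model first divides each viewer segment among the campaigns. An ad server then assigns the visits within each segment from a shuffled slate.

Frequency caps enter the plan only through the *implied reach* of a campaign, which is its number of impressions divided by its cap. The caps are enforced during serving, by skipping to the next admissible ad. This step has no performance guarantee, and its effect is visible in their data. Once frequency caps and exclusivity are enforced, the shortfall of the under-delivered campaigns in their four video cases rises from below 5% to between 8.5% and 23.2%.

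### 1.2. Limits of the Current Practice

How much revenue can be guaranteed within a segment when nothing is known about who will visit? Buchbinder et al. (2014) formalized this question. They obtained the ratio $3/4$ when all prices are equal, and also when all implied reaches equal one integer. For general campaigns, they obtained a ratio that approaches $1-1/e$ for large demands, and they left open whether it can be exceeded.

The ratio $1-1/e$ is optimal under arbitrary targeting. Caps can imitate targeting, since a frequent visitor is of little use to a tightly capped campaign. We show that the standard balancing policy is indeed limited to $1-1/e$ within a single segment. An improvement thus requires a different policy.

### 1.3. Our Method and Contributions

Caps create targeting of a special kind. The publisher can tell in advance which campaigns are harder to fill, namely those with a larger implied reach. The difficulty is to use this order when prices point the other way. We do so by placing all campaigns on one coarse grid of priorities, which creates many ties, and resolving the ties by implied reach. Our contributions are as follows.

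(1) For campaigns with a common audience and demands of at least 250, we give a deterministic $2/3$-competitive policy (Theorem 1). This answers the question of Buchbinder et al. in the large-demand regime. Prices and caps are unrestricted, and user-specific spot prices are allowed.

(2) We show that balancing cannot exceed $1-1/e$ and that no policy can exceed $4/5$, however large the demands are (Propositions 1 and 4).

(3) We obtain the ratio $2/3$ for uncapped campaigns with demands of at least 250, under either flight dates or hierarchical targeting (Theorem 2).

Section 2 reviews related work, and Section 3 states the model. Section 4 presents and analyzes the policy, Section 5 extends it, and Section 6 concludes. The proofs appear in the e-companion at the end.

## 2. Literature Review

The first stream of related work plans delivery from forecasts. Turner (2012) studied the reach of representative plans, Hojjat et al. (2017) scheduled contracts with reach and frequency requirements, and Shen et al. (2021) added supply ambiguity and a spot market. Feldman et al. (2009) treated frequency caps under a known arrival distribution, and Shamsi et al. (2014) included them when estimating dual prices. Our policy uses no forecast.

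The second stream is worst-case online matching. The ratio $1-1/e$ is optimal for matching (Karp et al. 1990), for large capacities (Kalyanasundaram and Pruhs 2000), and for budgeted allocation with small bids (Mehta et al. 2007). Dvořák and Henzinger (2016) added an ad exchange. Buchbinder et al. (2014), the work closest to ours, reached $1-1/e$ for frequency capping both through a reduction to the model of Goel and Mehta (2007) and through a primal-dual algorithm. We know of no later improvement. We borrow two ideas from this stream. Lowering a campaign's priority as it fills is due to Kalyanasundaram and Pruhs and to Mehta et al. Favoring a large demand-to-cap ratio is the rule of Buchbinder et al. for equal prices.

The third stream is scheduling with deadlines, where the order of urgency is also known. Chin and Fung (2003) and Chin et al. (2006) attained $1-1/e$ by serving the most urgent job among those whose weight is close to the largest. Bienkowski et al. (2013) studied the case in which only the order of the deadlines is known. Our tie-breaking follows the same idea. What we add is that combining it with fill-dependent priorities passes $1-1/e$, and that implied reach can play the role of urgency.

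## 3. Model

### 3.1. Problem Definition

A finite set $\mathcal J$ of campaigns is known in advance. Campaign $j$ pays $r_j>0$ per impression and accepts at most $D_j$ impressions, of which at most $F_j$ may go to any one user. Both $D_j$ and $F_j$ are positive integers. A reach contract has $F_j=1$, and an uncapped campaign has $F_j=D_j$.

A finite sequence of visits arrives, and each visit carries one impression. On arrival, the publisher sees the user $u$ and that user's spot price $b_u\ge 0$. It must irrevocably assign the visit to a campaign, within its demand and cap, or sell the visit for $b_u$. When all spot prices are zero, this is the model of Buchbinder et al. (2014).

A policy is *$\alpha$-competitive* if, on every instance and every visit sequence, its expected revenue is at least $\alpha$ times that of the best assignment in hindsight.

**Table 1** Notation definitions

| Symbol | Description |
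|---|---|
| $r_j,\ D_j,\ F_j$ | price, demand, and frequency cap of campaign $j$ |
| $b_u$ | spot price of user $u$ |
| $g_k=(3/2)^k$ | level of tier $k\in\mathbb Z$, with $g_{-\infty}=0$ |
| $w_k=g_k-g_{k-1}=g_k/3$ | width of tier $k$ |
| $q_j^k$ | quota of campaign $j$ in tiers $k$ and above |
| $\Delta_j^k=q_j^k-q_j^{k+1}$ | quota of campaign $j$ in tier $k$ alone |
| $x_j,\ x_j^*$ | final impression counts under the policy and in hindsight |

ASSUMPTION 1. *Every campaign accepts every user, and a user's spot price is the same on all of that user's visits.*

ASSUMPTION 2. *$D_j\ge 250$ for all $j\in\mathcal J$.*

Assumption 1 describes serving within a viewer segment. Assumption 2 is an explicit form of the usual large-demand condition. It places no restriction on $D_j/F_j$.

### 3.2. Caps as Hidden Targeting

Call a policy *balancing* if, when prices and demands are equal, it assigns a visit only to a campaign with the fewest impressions among those that can take it. The rule of Mehta et al. (2007), applied to the admissible campaigns, is balancing.

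PROPOSITION 1 **(Limit of Balancing)**. *Under Assumptions 1 and 2, no balancing policy is $\alpha$-competitive for any $\alpha>1-1/e$, even with zero spot prices and arbitrarily large demands.*

## 4. Tiered Ad Serving

### 4.1. Quotas

The quotas of a campaign depend only on its own price $r$ and demand $D$, so we omit the index $j$. Let $\tau$ be the largest integer with $g_\tau\le r$. Then $g_{\tau-1}\le 2r/3<g_\tau$. For $k\le\tau$, define

$$\delta^k=\frac{\min\{g_k,\,2r/3\}-g_{k-1}}{r-g_{k-1}}.\tag{1}$$

Set $q^k=0$ for $k>\tau$, and

$$q^\tau=\lceil D\delta^\tau\rceil,\qquad q^k=q^\tau+\Big\lceil (D+1)\sum_{l=k}^{\tau-1}\delta^l\Big\rceil\quad\text{for }k<\tau.\tag{2}$$

For example, $r=1$ and $D=1000$ give $q^0=0$, $q^{-1}=401$, $q^{-2}=612$, and $q^{-3}=735$.

LEMMA 1. *If $D\ge250$, then $q^k+\Delta^k\le D$ for every $k$.*

Thus the quotas fit within the demand. Moreover, the demand remaining after a tier is at least as large as that tier, which is what allows the analysis to absorb frequency caps.

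### 4.2. Serving Rule

If campaign $j$ has received $x$ impressions so far, its *current tier* is the largest $k$ with $x<q_j^k$. If there is no such $k$, the campaign is *retired*. The *tiered policy* handles a visit by user $u$ as follows.

1. The candidates are the non-retired campaigns $j$ that $u$ has seen fewer than $F_j$ times. Let $k$ be the highest current tier among them.
2. If there is no candidate, or if $b_u\ge g_k$, sell the visit in the spot market.
3. Otherwise, assign it to a candidate in tier $k$ with the largest implied reach $q_j^k/F_j$. We call this an impression *of tier $k$*.

The policy is feasible by Lemma 1. A campaign's tier never rises, and exactly $\min\{x_j,q_j^k\}$ of its impressions have tier at least $k$.

### 4.3. Performance Analysis

Fix a visit sequence and an optimal hindsight assignment. Let $z_k$ and $z_k^*$ count the spot sales at prices of at least $g_k$ under the policy and in hindsight. Campaign $j$ is *open at $k$* if $x_j<q_j^k$, in which case its tier was at least $k$ throughout the sequence. With $a^+=\max\{a,0\}$, define the *charge*

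$$c_j^k=\begin{cases}x_j-x_j^*, & \text{if $j$ is open at $k$},\\[2pt] \max\{\,q_j^{k+1},\ q_j^k-(x_j^*-q_j^k)^+\}, & \text{otherwise.}\end{cases}\tag{3}$$

The analysis has two parts. The first concerns one tier and all campaigns, and it is the only part that uses the tie-breaking rule. The second concerns one campaign and all tiers.

PROPOSITION 2 **(Tier Inequality)**. *Under Assumption 1, $\sum_{j\in\mathcal J}c_j^k\ge z_k^*-z_k$ for every $k$.*

PROPOSITION 3 **(Campaign Inequality)**. *If $D_j\ge250$, then for any integers $x_j,x_j^*\in[0,D_j]$,*

$$\sum_{k\in\mathbb Z}w_kc_j^k\le r_jx_j-\tfrac23\,r_jx_j^*.$$

Together they give our main result.

THEOREM 1 **(Competitive Ratio)**. *Under Assumptions 1 and 2, the tiered policy earns at least $2/3$ of the optimal hindsight revenue on every visit sequence.*

REMARK 1. Informally, the gain arises as follows. In the classical analysis, an impression served at priority $\sigma$ sets aside $\sigma$ of its revenue to pay for the campaign it displaced. Lowering the priority from $\alpha r$ to zero then consumes the fraction $\int_0^{\alpha r}d\sigma/(r-\sigma)$ of the demand, which forces $\alpha\le1-1/e$. Under our rule, a campaign that wins a tie is at least as hard to fill as the loser, so an impression of tier $k$ effectively sets aside only $g_{k-1}$. The integral becomes the lower Riemann sum $\sum_k\delta^k$, which is below one at $\alpha=2/3$.

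REMARK 2. A retired campaign may have unused demand. It can be given any admissible visit that would otherwise be sold for less. This raises revenue and changes no other decision.

REMARK 3. Suppose that a plan splits the contracts into segment-level demands of at least 250. Each user belongs to one segment, so the policy can run separately in each. It then earns at least $2/3$ of the best hindsight revenue that respects the split.

### 4.4. Upper Bound

PROPOSITION 4 **(Upper Bound)**. *Under Assumptions 1 and 2, no deterministic or randomized policy is $\alpha$-competitive for any $\alpha>4/5$, even with two campaigns, zero spot prices, and arbitrarily large demands.*

## 5. Flight Dates and Hierarchical Targeting

Proposition 3 does not depend on how visits are assigned. The method therefore applies wherever some tie-breaking rule yields the tier inequality.

Consider uncapped campaigns. Each visit now has its own set of eligible campaigns and its own nonnegative spot price. We replace Assumption 1 by the following condition.

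ASSUMPTION 3. *There is a known linear order $\prec$ on the campaigns such that, if $j\prec i$ and both are eligible for some visit, then $i$ is eligible for every later visit for which $j$ is eligible.*

Two common settings satisfy it. With *flight dates*, each campaign accepts the visits in a time interval, and $\prec$ sorts the campaigns by increasing end date. With *hierarchical targeting*, any two targeted sets of segments are nested or disjoint, and $\prec$ sorts them by increasing size. We treat the two settings separately.

The candidates for a visit are now the eligible non-retired campaigns. In step 3, the policy picks the first candidate of tier $k$ in the order $\prec$.

THEOREM 2 **(Ordered Eligibility)**. *For uncapped campaigns under Assumptions 2 and 3, this policy earns at least $2/3$ of the optimal hindsight revenue on every visit sequence.*

REMARK 4. With flight dates, the policy need not know of a campaign before it starts. The problem is then a discrete form of online scheduling with partial job values, for which the best guarantee we are aware of is $1-1/e$ (Chin and Fung 2003).

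## 6. Conclusions

For large campaigns that share an audience, frequency caps are strictly easier to handle online than arbitrary targeting. Fixed priority tiers, with ties broken by implied reach, secure two thirds of the hindsight revenue across the upfront and spot markets.

The optimal ratio lies between $2/3$ and $4/5$, and we have not determined it. Our proof does not cover demands below 250, exclusivity constraints, or caps combined with flight dates or targeting.

# E-Companion: Proofs

## EC.1. Proof of Proposition 1

Take $n$ campaigns with price 1, demand $D$, and caps $F_j=M^{j-1}$, where $M\ge2$ is an integer and $M^{n-1}$ divides $D$. All spot prices are zero. In phase $l=1,\dots,n$, there are $D/M^{l-1}$ new users, each making $M^{l-1}$ visits. Giving phase $l$ to campaign $l$ earns $nD$.

Through phase $l$, the caps of campaigns $l,\dots,n$ never block an assignment. A balancing policy therefore keeps their counts within one of each other, and each receives at most $D/(n-l+1)+2$ impressions in phase $l$. In a phase $l>j$, the cap limits campaign $j$ to $DM^{j-l}$ impressions. Hence

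$$\frac{x_j}{D}\le\min\Big\{1,\ \sum_{l=1}^{j}\frac1{n-l+1}\Big\}+\frac{2n}{D}+\frac1{M-1}.$$

Average over $j$, and let $D$, then $M$, and then $n$ tend to infinity. The bound tends to $\int_0^1\min\{1,-\ln(1-s)\}\,ds=1-1/e$. ∎

## EC.2. Proof of Lemma 1

Let $s=g_{\tau-1}/r\in(4/9,2/3]$ and $s_n=(2/3)^ns$ for $n\ge0$. By (1),

$$\delta^\tau=1-\frac1{3(1-s)}<\frac25,\qquad \delta^{\tau-n}=\frac{s_n}{2(1-s_n)}\quad(n\ge1).$$

For $n\ge1$ we have $s_n\le4/9$, and so $s_n/2\le\delta^{\tau-n}\le s_n$. Also $\delta^\tau<s_0$. Since $\sum_{i>n}s_i/2=s_n$, it follows that

$$\delta^k\le\sum_{l<k}\delta^l\qquad\text{for all }k\le\tau.\tag{EC.1}$$

Next we bound the total $S(s)=\sum_{k\le\tau}\delta^k$. Expanding the geometric series gives

$$S(s)=1-\frac1{3(1-s)}+\sum_{n\ge1}\frac{s_n}{2(1-s_n)}=\frac23+\sum_{i\ge1}\Big(a_i-\frac13\Big)s^i,\qquad a_i=\frac{2^{i-1}}{3^i-2^i}.$$

The $a_i$ decrease, with $a_2=2/5$ and $a_3=4/19<1/3$. Thus $S''(s)\le\frac2{15}-\frac{14}{19}s<0$ on $[4/9,2/3]$, and $S$ lies below its tangent at $s=4/7$. Summing the series at that point gives

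$$S(4/7)=\tfrac29+\tfrac4{13}+\tfrac8{47}+\tfrac{16}{157}+\tfrac{32}{503}+\cdots=0.9839\ldots,\qquad S'(4/7)=0.011\ldots$$

Therefore

$$S(s)\le0.984+0.012\,(2/3-4/7)<0.986.\tag{EC.2}$$

We now turn to the quotas. The claim is trivial for $k>\tau$. For $k=\tau$, we have $q^\tau+\Delta^\tau=2q^\tau<0.8D+2\le D$. For $k\le\tau$, write

$$q^k=q^\tau+(D+1)\sum_{l=k}^{\tau-1}\delta^l+\varepsilon^k,\qquad \varepsilon^k\in[0,1),\quad\varepsilon^\tau=0.\tag{EC.3}$$

If $k<\tau$, then (EC.1) and (EC.2) give

$$q^k+\Delta^k=2q^k-q^{k+1}<(D+1)\Big(\delta^k+\sum_{l=k}^{\tau}\delta^l\Big)+3\le0.986\,(D+1)+3\le D+1,$$

where the last step uses $D\ge250$. The left side is an integer, so it is at most $D$. ∎

## EC.3. Proof of Proposition 2

Fix $k$, and let $\mathcal O$ be the set of campaigns open at $k$. Step 2 of the policy implies the following fact.

(∗) *A visit with spot price at least $g_k$ is either sold or given an impression of tier greater than $k$.*

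If $\mathcal O$ is empty, then (∗) gives $z_k^*\le z_k+\sum_jq_j^{k+1}\le z_k+\sum_jc_j^k$, as required.

Suppose that $\mathcal O$ is nonempty, and set

$$R=\min_{j\in\mathcal O}q_j^k/F_j,\qquad \mathcal B=\{j\notin\mathcal O:\ q_j^k/F_j\ge R\}.$$

Call user $u$ *exhausted* if $b_u<g_k$ and, by the end of the sequence, the policy has shown $u$ each campaign $j\in\mathcal O$ exactly $F_j$ times. Let $h$ be the number of exhausted users. Each $j\in\mathcal O$ satisfies $hF_j\le x_j<q_j^k$, so $h<R$. Consequently,

$$hF_j\le q_j^k\qquad\text{for all }j\in\mathcal B.\tag{EC.4}$$

Let $N$ be the total number of visits by users who are not exhausted. We bound $N$ from both sides.

*The hindsight assignment.* Campaign $j$ receives at most $hF_j$ impressions from exhausted users, and no sale counted by $z_k^*$ involves such a user. Using (EC.4),

$$N\ge z_k^*+\sum_{j\in\mathcal O}(x_j^*-hF_j)+\sum_{j\in\mathcal B}(x_j^*-q_j^k)^+.\tag{EC.5}$$

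*The policy.* Consider a visit by a user $u$ who is not exhausted. If $b_u\ge g_k$, then (∗) applies. If $b_u<g_k$, there is an $i\in\mathcal O$ whose cap $u$ never reaches. This campaign was a candidate at the visit, with tier at least $k$. The visit was therefore not sold, and it received an impression of tier at least $k$. If that tier is exactly $k$, then $i$ was also in tier $k$. The winner $j$ then satisfies $q_j^k/F_j\ge q_i^k/F_i\ge R$, so $j\in\mathcal O\cup\mathcal B$.

Thus each of the $N$ visits is a sale counted by $z_k$, an impression of tier greater than $k$, or an impression of tier $k$ for a campaign in $\mathcal O\cup\mathcal B$. Each $j\in\mathcal O$ received exactly $hF_j$ impressions from exhausted users. Hence

$$N\le z_k+\sum_{j\in\mathcal O}(x_j-hF_j)+\sum_{j\in\mathcal B}q_j^k+\sum_{j\notin\mathcal O\cup\mathcal B}q_j^{k+1}.\tag{EC.6}$$

Combining (EC.5) and (EC.6) cancels the terms $hF_j$ and gives

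$$z_k^*-z_k\le\sum_{j\in\mathcal O}(x_j-x_j^*)+\sum_{j\in\mathcal B}\big[q_j^k-(x_j^*-q_j^k)^+\big]+\sum_{j\notin\mathcal O\cup\mathcal B}q_j^{k+1}.$$

By (3), the term of each campaign $j$ is at most $c_j^k$. ∎

## EC.4. Proof of Proposition 3

Omit the index $j$. The charges are bounded and vanish for $k>\tau$, so all sums converge absolutely.

Let $m\le\tau$ be the largest $k$ with $x<q^k$, and let $m=-\infty$ if there is none. The campaign is open exactly at the tiers $k\le m$, whose widths sum to $g_m$. For $k>m$,

$$c^k=q^{k+1}+E^k,\qquad\text{where }E^k=\big(\Delta^k-(x^*-q^k)^+\big)^+.$$

Since $q^{k+1}=\sum_{l>k}\Delta^l$, exchanging the order of summation gives

$$\sum_kw_kc^k=g_m(x-x^*)+\sum_{m<k\le\tau}\big[(g_{k-1}-g_m)\Delta^k+w_kE^k\big].$$

We have $r\ge g_m$ and $x\ge\sum_{k>m}\Delta^k$. Therefore

$$rx-\tfrac23rx^*-\sum_kw_kc^k\ \ge\ \sum_{m<k\le\tau}\big[(r-g_{k-1})\Delta^k-w_kE^k\big]-\big(\tfrac23r-g_m\big)x^*.\tag{EC.7}$$

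If $m=\tau$, the right side equals $(g_\tau-\frac23r)x^*\ge0$, and we are done. Otherwise, write $\frac23r-g_m=(\frac23r-g_{\tau-1})+\sum_{m<k<\tau}w_k$. The right side of (EC.7) then equals $A+B$, where

$$A=(r-g_{\tau-1})q^\tau-w_\tau E^\tau-\big(\tfrac23r-g_{\tau-1}\big)x^*,$$

$$B=\sum_{m<k<\tau}\big[(r-g_{k-1})\Delta^k-w_k(x^*+E^k)\big].$$

We show that both are nonnegative.

*The top tier.* View $A$ as a function of real $x^*\in[0,D]$. It is continuous and piecewise linear, with breakpoints at $q^\tau$ and $2q^\tau\le D$. It suffices to check three cases.

- At $x^*=0$, we have $E^\tau=q^\tau$ and $A=(r-g_\tau)q^\tau\ge0$.
- At $x^*=q^\tau$, we have $E^\tau=q^\tau$ and $A=(r-g_\tau)q^\tau/3\ge0$.
- For $2q^\tau\le x^*\le D$, we have $E^\tau=0$ and $A\ge(r-g_{\tau-1})(q^\tau-D\delta^\tau)\ge0$.

*The lower tiers.* The sum $B$ is empty if $m=\tau-1$, so assume $m<\tau-1$. Since $E^k\le(q^k+\Delta^k-x^*)^+$, Lemma 1 gives $x^*+E^k\le D$. It thus suffices to prove

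$$\sum_{m<k<\tau}(r-g_{k-1})\Delta^k\ge D\,(g_{\tau-1}-g_m).\tag{EC.8}$$

Suppose first that $m$ is finite. For $k<\tau$, equation (EC.3) gives $\Delta^k=(D+1)\delta^k+\varepsilon^k-\varepsilon^{k+1}$, and (1) gives $(r-g_{k-1})\delta^k=w_k$. Summation by parts shows that the left side of (EC.8) equals

$$(D+1)(g_{\tau-1}-g_m)+(r-g_m)\varepsilon^{m+1}-\sum_{k=m+2}^{\tau-1}w_{k-1}\varepsilon^k.$$

The middle term is nonnegative, and the last sum is at most $g_{\tau-1}-g_m$. This proves (EC.8) for every finite $m<\tau-1$. The inequality involves only the quotas, so the case $m=-\infty$ follows by taking the limit. ∎

## EC.5. Proof of Theorem 1

Let $Z$ and $Z^*$ be the spot revenues under the policy and in hindsight. A sale at price $b>0$ contributes $\sum_{k:\,g_k\le b}w_k$ to $\sum_kw_kz_k$ or to $\sum_kw_kz_k^*$. This contribution is the largest level not exceeding $b$, so it lies in $(2b/3,b]$. A sale at price zero contributes nothing. Hence

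$$\sum_kw_kz_k\le Z,\qquad \sum_kw_kz_k^*\ge\tfrac23Z^*.$$

Propositions 3 and 2 now give

$$\sum_j\big(r_jx_j-\tfrac23r_jx_j^*\big)\ \ge\ \sum_kw_k\sum_jc_j^k\ \ge\ \sum_kw_k(z_k^*-z_k)\ \ge\ \tfrac23Z^*-Z.$$

That is, $Z+\sum_jr_jx_j\ge\frac23\big(Z^*+\sum_jr_jx_j^*\big)$. ∎

## EC.6. Proof of Proposition 4

Take two campaigns with demand $D$ each. Campaign 1 has price 1 and is uncapped. Campaign 2 has price $1/2$ and cap 1. All spot prices are zero.

Sequence I consists of $D$ visits by distinct users. Sequence II continues sequence I with $D$ visits by one new user. Their optimal revenues are $D$ and $3D/2$.

Let $y$ be the expected number of the first $D$ visits that a policy gives to campaign 2. It is the same for both sequences. The policy's expected revenue is at most $D-y/2$ on sequence I and at most $D+(y+1)/2$ on sequence II. If the policy is $\alpha$-competitive, adding the two bounds gives $\frac52\alpha D\le2D+\frac12$. Letting $D\to\infty$ yields $\alpha\le4/5$. ∎

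## EC.7. Proof of Theorem 2

Proposition 3 and the summation in EC.5 apply unchanged, so we need only prove the tier inequality. Fix $k$, and let $\mathcal O$ be the set of campaigns open at $k$. Fact (∗) still holds.

For a set $\mathcal C$ of campaigns, let $T(\mathcal C)$ be the set of visits for which some member of $\mathcal C$ is eligible. We grow $\mathcal C$ from $\mathcal O$ while maintaining the following property.

(∗∗) *At each visit in $T(\mathcal C)$, some member of $\mathcal C$ was eligible and had tier at least $k$.*

The property holds for $\mathcal C=\mathcal O$. Suppose that some $j\notin\mathcal C$ received an impression of tier $k$ at a visit $t\in T(\mathcal C)$. By (∗∗), some $i\in\mathcal C$ was a candidate at $t$ with tier at least $k$. Since $j$ won, $i$ had tier exactly $k$ and $j\prec i$.

By Assumption 3, every visit after $t$ for which $j$ is eligible already lies in $T(\mathcal C)$. At every visit up to and including $t$, campaign $j$ itself had tier at least $k$. Adding $j$ to $\mathcal C$ therefore preserves (∗∗). Repeat this step until no such $j$ remains.

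Let $N$ count the visits that lie in $T(\mathcal C)$ or have spot price at least $g_k$. The hindsight assignment shows that

$$N\ge z_k^*+\sum_{j\in\mathcal C}x_j^*.$$

By (∗), (∗∗), and the stopping rule, each of these visits is a sale counted by $z_k$, an impression of tier greater than $k$, or an impression of tier $k$ for a member of $\mathcal C$. Hence

$$N\le z_k+\sum_{j\in\mathcal O}x_j+\sum_{j\in\mathcal C\setminus\mathcal O}q_j^k+\sum_{j\notin\mathcal C}q_j^{k+1}.$$

Combining the two bounds and using $x_j^*\ge(x_j^*-q_j^k)^+$ gives $z_k^*-z_k\le\sum_jc_j^k$. ∎
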